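\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{The weakest blockwise condition for zero duality gap\\ in extended monotropic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

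\noindent\textbf{Abstract.} We prove that coupling convex functions by finitely many linear equations cannot create a duality gap unless one of the functions already admits a gap on its own. This determines the weakest blockwise qualification condition, and the largest class of functions, for which Rockafellar's monotropic duality theorem holds. The same principle is proved for nonlinear constraints. We then extend the theorem to infinitely many scalar blocks, in particular to infinite networks, under a condition on the constraint subspace which is necessary and sufficient in the two-stage setting.

\section{Preliminaries}

Let $X_1,\dots,X_m$ be separated locally convex spaces, $f_i:X_i\to\B$ proper convex functions, called \textit{blocks}, and $S$ a closed linear subspace of $\prod_{i=1}^mX_i$. The associated \textit{extended monotropic programming problem} and its dual are
$$(P)\quad \inf_{x\in S}\ \sum_{i=1}^m f_i(x_i),\qquad\qquad (D)\quad \sup_{y\in S^\bot}\ -\sum_{i=1}^m f_i^*(y_i).$$
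Their optimal values satisfy $v(P)\ge v(D)$. When every $X_i$ is the real line and the blocks are lower semicontinuous, Rockafellar \cite{rock-net} showed that feasibility of $(P)$ is enough for $v(P)=v(D)$. Our purpose is to find out how far this theorem extends.

For blocks of higher dimension, Bertsekas \cite{bertsekas} assumed that the sets
\begin{equation}\label{closed}
S^\bot+\prod_{i=1}^m\partial_\varepsilon f_i(x_i)
\end{equation}
are closed for all feasible $x$ and all $\varepsilon>0$. He verified this for real-valued, polyhedral, essentially one-dimensional and domain one-dimensional blocks. Bo\c{t} and Csetnek \cite{bot-csetnek} corrected the semicontinuity hypothesis of that result and carried it over to locally convex spaces. Burachik and Majeed \cite{bur-maj} allowed cone constraints. Borwein, Burachik and Yao \cite{bby} relaxed the closedness to a condition equivalent to zero duality gap under all linear perturbations of the objective. These general criteria involve the constraint and all the blocks together, and they do not tell which blocks can be combined freely. For inequality constraints the situation is similar. Particular classes without a gap are known, such as faithfully convex programs \cite{rock-ord} and separable programs \cite{tseng}, each with its own proof.

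We show that the question can be decided one block at a time. To a convex function $f$ we attach a set $\reg f\subseteq\dom f$ which depends on $f$ alone, and we study it in examples in Section 2. The main result, Theorem \ref{main} in Section 3, states that $v(P)=v(D)$ whenever $S$ has finite codimension and meets $\prod_i\reg f_i$, and that no point can be added to $\reg f$. Section 4 treats nonlinear constraints and Section 5 infinitely many blocks.

The main proof uses facial reduction, an idea of Borwein and Wolkowicz \cite{bor-wol}. It is normally used to construct a different dual problem, as in the recent qualification-free calculus of Scott \cite{scott}, whereas we keep the dual $(D)$. A geometric precedent for our result is Klee's theorem that finite intersections of closed convex sets without asymptotes have no asymptotes \cite{klee}.

We use the standard notation of convex analysis \cite{rock-book}. In particular, $\delta_C$, $\sigma_C$ and $N_C(x)$ are the indicator function, support function and normal cone of $C$, while $f^\infty$ is the recession function of $f$ and $\Box$ is infimal convolution. Let $f$ be proper and convex on a separated locally convex space $X$. For $x\in\dom f$ and a finite dimensional subspace $W\subseteq X^*$ put
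$$M(x,W)=\{z\in X:\ip{y}{z-x}=0\ \ \forall y\in W\}.$$
By the Young--Fenchel inequality, every $x^*\in X^*$ satisfies
\begin{equation}\label{def}
(f+\delta_{M(x,W)})^*(x^*)\le\inf_{y\in W}\big\{f^*(x^*+y)-\ip{y}{x}\big\}.
\end{equation}
We call $x$ a \textit{regular point} of $f$, and write $x\in\reg f$, if equality holds in \eqref{def} for all $W$ and all $x^*$. In other words, minimizing $f$ plus a linear function, subject to finitely many linear equations satisfied by $x$, never produces a gap. We call $f$ \textit{gap-free} if $\reg f=\dom f$. A nonempty convex set is gap-free if its indicator function is. These notions are invariant under affine isomorphisms of $X$ and under adding continuous affine functions to $f$.

For $X=\R^n$, Fenchel's duality theorem \cite[Theorem 31.1]{rock-book} gives equality in \eqref{def} in the following two cases:
\begin{itemize}
\item[(F1)] $f$ is polyhedral, or $M(x,W)$ meets $\ri(\dom f)$;
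\item[(F2)] $f$ is lower semicontinuous and $x^*+W$ meets $\ri(\dom f^*)$.
\end{itemize}
By (F2) and \cite[Lemma 16.2]{rock-book}, if $f$ is lower semicontinuous and \eqref{def} is strict, then
\begin{equation}\label{direction}
\exists d\in W^\bot:\quad f^\infty(d)\le\ip{x^*}{d}\quad\mbox{and}\quad f^\infty(-d)>-\ip{x^*}{d}.
\end{equation}

\section{Examples}

\begin{example}\label{ex-basic}\rm On $\R^n$, polyhedral functions and convex functions with relatively open domain are gap-free by (F1). Lower semicontinuous convex functions with finite conjugate are gap-free by (F2).

For $W=\R^n$, equality in \eqref{def} means $f(x)=f^{**}(x)$, and for $W=\{0\}$ it is automatic. Hence, when $n=1$, a point of $\dom f$ is regular exactly when $f$ is lower semicontinuous there. This fails for $n=2$. In \cite[Example 1]{bot-csetnek} one has $f(u,v)=v+\delta_C(u,v)$ with $C=(\{0\}\times[3,\infty))\cup\inte\R^2_+$. For $x=(0,3)$, $W=\R\times\{0\}$ and $x^*=0$, the two sides of \eqref{def} are $-3$ and $0$.
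\end{example}

\begin{example}\label{ex-sets}\rm A nonempty closed convex set $C\subseteq\R^n$ is gap-free in each of the following cases:
\begin{itemize}
\item[(a)] every half-line in its relative boundary extends to a line contained in $C$;
\item[(b)] $n=2$.
\end{itemize}
Suppose that \eqref{def} is strict for $f=\delta_C$ and take $d$ from \eqref{direction}. Then $x+\R_+d\subseteq C\cap M(x,W)$ and $\ip{x^*}{d}\ge0$. The left side of \eqref{def} is finite, so $\ip{x^*}{d}=0$, and therefore $-d$ is not a recession direction of $C$. By (F1) the half-line $x+\R_+d$ lies in the relative boundary, which contradicts (a). In case (b), since $W\ne\{0\}$ and $d\neq 0$, we have $W=d^\bot\ni x^*$. Then $y=-x^*$ gives equality in \eqref{def}, again a contradiction.
\end{example}

For the matrix analogues of scalar blocks there is a complete classification.

\begin{example}\label{ex-trace}\rm Let $\varphi:\R\to\B$ be proper, convex and lower semicontinuous, and let $f(U)=\tr\varphi(U)$ on the symmetric $n\times n$ matrices, $n\ge2$. Then $f$ is convex and lower semicontinuous, and $f^*(Z)=\tr\varphi^*(Z)$ (see \cite{lewis}). We claim that \textit{$f$ fails to be gap-free exactly when $\dom\varphi$ and $\dom\varphi^*$ are both closed half-lines}.

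Example \ref{ex-basic} applies if $\dom\varphi$ is open or $\varphi^*$ is finite, the latter including the case of bounded $\dom\varphi$. In the remaining cases, after an affine change of variable and addition of a linear function, $\dom\varphi=[0,\infty)$ and $\dom\varphi^*$ is $(-\infty,0)$ or $(-\infty,0]$.

In the first case $\varphi$ decreases to $-\infty$ and $f^\infty$ is the indicator function of the positive semidefinite cone. A matrix $d$ as in \eqref{direction} would be nonzero and positive semidefinite, with $\ip{x^*}{d}\ge0$. As $f(x+td)\to-\infty$ for $t\to\infty$, the left side of \eqref{def} would be $+\infty$. So \eqref{def} cannot be strict.

In the second case take $x=0$, $W=\R E_{11}$ and $x^*=E_{12}+E_{21}$, where $E_{ij}$ are the matrix units. Since $x^*$ vanishes on $\dom f\cap M(0,W)$, the left side of \eqref{def} is at most $n\varphi^*(0)<\infty$. The right side is $+\infty$, because every $x^*+tE_{11}$ has a positive eigenvalue.

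Gap-free blocks need not satisfy the closedness condition of \cite{bertsekas,bot-csetnek}. Take $\varphi(t)=t\log t-t$, $n=2$, $m=1$ and $S=\{U:U_{11}=U_{12}=0\}$. Then $\partial_\varepsilon f(0)=\{Z:\tr e^Z\le\varepsilon\}$. Since $\tr e^Z\ge e^{Z_{11}}+e^{Z_{22}}$, with equality for diagonal $Z$, the set \eqref{closed} at $x=0$ is the open half-space $\{Z:Z_{22}<\log\varepsilon\}$.
\end{example}

The last example explains why the number of coupling equations will be finite in Section 3.

\begin{example}\label{ex-codim}\rm Let $X_1=X_2=\ell^2$, $Tx=(x_k/k)_k$, $c=(1/k)_k$ and $S=\{(x,Tx):x\in\ell^2\}$. Direct substitution in \eqref{def} shows that $f_1=\ip{c}{\cdot}$ and $f_2=\delta_{\{0\}}$ are gap-free. We have $v(P)=0$. However, $S^\bot=\{(-Ty,y):y\in\ell^2\}$ and $c$ is not in the range of $T$, so $v(D)=-\infty$.
\end{example}

\section{Zero duality gap for finitely many blocks}

We begin by expressing regularity through supporting hyperplanes. Write $H(x,y)=M(x,\R y)$. The \textit{reductions} of $f$ at $x\in\dom f$ are the functions obtained from $f$ by finitely many steps, possibly none, of the form
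$$h\mapsto h+\delta_{H(x,y)},\qquad y\in N_{\dom h}(x).$$
For such $h$ and $y$, the quantity
$$h^*(x^*+ty)-t\ip{y}{x}=\sup_{z\in\dom h}\big\{\ip{x^*}{z}+t\ip{y}{z-x}-h(z)\big\}$$
is nonincreasing in $t\in\R$ and bounded below by $\ip{x^*}{x}-f(x)$. We say that $f$ has \textit{property $(R)$ at $x$} if
\begin{equation}\label{R}
(h+\delta_{H(x,y)})^*(x^*)=\lim_{t\to+\infty}\big\{h^*(x^*+ty)-t\ip{y}{x}\big\}
\end{equation}
for every reduction $h$ of $f$ at $x$, every $y\in N_{\dom h}(x)$ and every $x^*\in X^*$. This property is inherited by reductions.

\begin{lemma}\label{lem-R} If $x\in\reg f$, then $f$ has property $(R)$ at $x$.
\end{lemma}

\begin{proof} A reduction has the form $h=f+\delta_{M(x,W)}$, and $h+\delta_{H(x,y)}=f+\delta_{M(x,W+\R y)}$. Using equality in \eqref{def} first for $W+\R y$ and then for $W$, we obtain
\begin{align*}
(h+\delta_{H(x,y)})^*(x^*)&=\inf_{t\in\R}\,\inf_{w\in W}\big\{f^*(x^*+ty+w)-\ip{ty+w}{x}\big\}\\
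&=\inf_{t\in\R}\big\{h^*(x^*+ty)-t\ip{y}{x}\big\}.
\end{align*}
By monotonicity the last infimum is the limit in \eqref{R}.
\end{proof}

In \eqref{def} each block chooses its own multiplier, and there is no reason for these choices to fit together in $S^\bot$. The advantage of \eqref{R} is that one parameter $t$ serves all the blocks at once.

\begin{proposition}\label{prop-sum} Let $f_i$ have property $(R)$ at $\bar x_i$, $i=1,\dots,m$, and let $g(x)=\sum_{i=1}^mf_i(x_i)$. Then $\bar x=(\bar x_1,\dots,\bar x_m)\in\reg g$. Consequently, property $(R)$ is equivalent to regularity, and
\begin{equation}\label{product}
\prod_{i=1}^m\reg f_i\subseteq\reg g.
\end{equation}
\end{proposition}

\begin{proof} After a translation, $\bar x=0$. Put $X=\prod_iX_i$ and fix $x^*\in X^*$ and a finite dimensional subspace $W\subseteq X^*$. Let $A:X\to\R^k$ have a basis of $W$ as its components, so that $M(0,W)=\ker A$. We have to prove
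\begin{equation}\label{goal}
(g+\delta_{\ker A})^*(x^*)\ge\inf_{w\in W}g^*(x^*+w).
\end{equation}
We do so by induction on $\dim A(\dom g)$, for all families of blocks having property $(R)$ at $0$. The function
$$p(u)=\inf\{g(z)-\ip{x^*}{z}:Az=u\}$$
is convex, $\dom p=A(\dom g)$ contains $0$, and the left side of \eqref{goal} is $-p(0)$.

Suppose first that $0\in\ri(\dom p)$, which includes the case of dimension zero. If $p(0)=-\infty$, then \eqref{goal} is trivial. Otherwise $p$ is proper and has a subgradient $\lambda$ at $0$, by \cite[Theorems 7.2 and 23.4]{rock-book}. Then $A^*\lambda\in W$ and $g^*(x^*+A^*\lambda)=p^*(\lambda)=-p(0)$, which proves \eqref{goal}.

Suppose now that $0\notin\ri(\dom p)$. There is $\lambda\in\R^k$ such that $\ip{\lambda}{\cdot}$ is nonpositive, but not identically zero, on $\dom p$. Let $y=A^*\lambda=(y_1,\dots,y_m)\in W$. For $z_i\in\dom f_i$ the vector $(0,\dots,z_i,\dots,0)$ belongs to $\dom g$, so $\ip{y_i}{z_i}\le0$. Thus $y_i\in N_{\dom f_i}(0)$, and the reductions
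$$\tilde f_i=f_i+\delta_{H(0,y_i)}$$
have property $(R)$ at $0$. Put $\tilde g(z)=\sum_i\tilde f_i(z_i)$. The set $A(\dom\tilde g)$ is contained in $\dom p\cap\lambda^\bot$, so its dimension is smaller than that of $\dom p$. By induction, \eqref{goal} holds for $\tilde g$.

If $z\in\dom g\cap\ker A$, the nonpositive numbers $\ip{y_i}{z_i}$ have sum zero, so all of them vanish. Hence $g+\delta_{\ker A}=\tilde g+\delta_{\ker A}$. On the dual side, \eqref{R} gives for every $w\in W$
\begin{align*}
\tilde g^*(x^*+w)&=\sum_{i=1}^m\lim_{t\to+\infty}f_i^*(x_i^*+w_i+ty_i)\\
&=\lim_{t\to+\infty}g^*(x^*+w+ty)\ \ge\ \inf_{w'\in W}g^*(x^*+w').
\end{align*}
The sum and the limit commute because none of the limits is $-\infty$. Taking the infimum over $w$ and using \eqref{goal} for $\tilde g$, we obtain \eqref{goal} for $g$.

The case $m=1$ is the converse of Lemma \ref{lem-R}, and that lemma now also yields \eqref{product}.
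\end{proof}

We come to the main result. No lower semicontinuity is assumed in it, and in finite dimensional spaces $S$ is an arbitrary subspace.

\begin{theorem}\label{main} (i) Let $X_i$ be separated locally convex spaces, $f_i:X_i\to\B$ proper convex functions, $i=1,\dots,m$, and $S\subseteq\prod_iX_i$ a closed subspace of finite codimension. If
\begin{equation}\label{cq}
S\cap\prod_{i=1}^m\reg f_i\ne\emptyset,
\end{equation}
then $v(P)=v(D)$.

(ii) Conversely, let $f_1:X_1\to\B$ be proper and convex and let $x\in\dom f_1\setminus\reg f_1$. Consider the scalar blocks $f_2=\delta_{\{1\}}$ and $f_3(t)=t$. Then there is a closed subspace $S\subseteq X_1\times\R\times\R$ of finite codimension, containing a point $(x,1,t)$, for which $v(P)>v(D)$.
\end{theorem}

\begin{proof} (i) Let $\bar x$ belong to the set in \eqref{cq}. By \eqref{product}, $\bar x\in\reg g$. The space $W=S^\bot$ is finite dimensional and $M(\bar x,W)=S$. Equality in \eqref{def} for $g$ and $x^*=0$ reads $-v(P)=-v(D)$.

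(ii) Choose $W$ and $x^*$ for which \eqref{def} is strict for $f_1$ at $x$, and put
$$S=\{(z,s,t):\ \ip{y}{z-sx}=0\ \ \forall y\in W,\quad \ip{x^*}{z}+t=0\}.$$
This subspace contains $(x,1,-\ip{x^*}{x})$, and $-v(P)$ is the left side of \eqref{def}. Moreover,
$$S^\bot=\{(y+\tau x^*,-\ip{y}{x},\tau):y\in W,\ \tau\in\R\}.$$
Since $f_2^*(s)=s$ and $f_3^*=\delta_{\{1\}}$, the right side of \eqref{def} is $-v(D)$.
\end{proof}

\begin{remark}\rm (i) Suppose that sets $Q(f)\subseteq\dom f$ are assigned to proper convex functions so that $S\cap\prod_iQ(f_i)\ne\emptyset$ implies $v(P)=v(D)$ for closed $S$ of finite codimension. Suppose also that this condition contains Rockafellar's theorem, that is, $Q(f)=\dom f$ for lower semicontinuous scalar blocks. By part (ii), $Q(f)\subseteq\reg f$ for every $f$. So \eqref{cq} is the weakest condition of this form. In particular, among the classes of blocks that extend Rockafellar's and for which feasibility implies zero duality gap there is a largest one, namely the gap-free functions.

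(ii) If $x$ is in the quasi relative interior of $\dom f$, then $N_{\dom f}(x)$ is a subspace and its elements are constant on $\dom f$. So \eqref{R} is trivial and $x\in\reg f$. As regards equality of the optimal values, \eqref{cq} therefore also contains the interiority condition of partially finite programming \cite{bor-lew}.

(iii) The gap-free blocks of Examples \ref{ex-basic}--\ref{ex-trace} may be mixed arbitrarily. The results of \cite{bot-csetnek,bby} remain of independent use when a block is not gap-free but the particular subspace $S$ is favourable.
\end{remark}

\section{Zero duality gap under nonlinear constraints}

In this section all spaces are finite dimensional. We first derive calculus rules which need no interiority assumption.

\begin{proposition}\label{calculus} (i) Let $A_i$ be affine maps, $f_i$ proper convex functions and $A_ix\in\reg f_i$, $i=1,\dots,m$. Then $x$ is a regular point of $h=\sum_if_i\circ A_i$.

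(ii) If $\bigcap_i\reg f_i\ne\emptyset$, then $(f_1+\dots+f_m)^*=f_1^*\Box\cdots\Box f_m^*$.

(iii) Finite intersections, affine preimages and linear images of gap-free sets are gap-free whenever they are nonempty.
\end{proposition}

\begin{proof} After translations, $x=0$ and the $A_i$ are linear. Apply Theorem \ref{main} to the blocks $-\ip{x^*}{\cdot},f_1,\dots,f_m$ and the subspace $\{(z,A_1z,\dots,A_mz):z\in W^\bot\}$. This gives
$$(h+\delta_{W^\bot})^*(x^*)=\inf\Big\{\sum_if_i^*(y_i):\sum_iA_i^*y_i\in x^*+W\Big\}.$$
For $W=\{0\}$ this is a formula for $h^*$, of which (ii) is a special case. Substituting that formula on the right side yields $\inf_{y\in W}h^*(x^*+y)$, which proves (i).

Intersections and preimages are covered by (i). If $C$ is gap-free, $x\in C$ and $A$ is linear, then
$$\sigma_{A(C)\cap M(Ax,W)}(x^*)=\sigma_{C\cap M(x,A^*W)}(A^*x^*)=\inf_{y\in W}\big\{\sigma_{A(C)}(x^*+y)-\ip{y}{Ax}\big\},$$
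so $A(C)$ is gap-free.
\end{proof}

For proper convex functions $f,g_1,\dots,g_r$ on $\R^n$ consider
$$(P_c)\quad\inf\{f(z):g_j(z)\le0,\ j=1,\dots,r\},\qquad (D_c)\quad\sup_{\lambda\in\R^r_+}\inf_{z}\Big\{f(z)+\sum_{j}(\lambda_jg_j)(z)\Big\}.$$
Here $0g=\delta_{\dom g}$, a convention which has no effect if $\dom f\subseteq\dom g_j$ for all $j$. Affine equations are written as pairs of inequalities.

Let $C=\{z:g(z)\le0\}$ and $x\in C$. We call the \textit{constraint $g\le0$ regular at $x$} if
\begin{equation}\label{one}
\sigma_{C\cap M(x,W)}(x^*)=\inf_{\lambda\ge0,\ y\in W}\big\{(\lambda g)^*(x^*+y)-\ip{y}{x}\big\}
\end{equation}
for all $W$ and $x^*$. This says that there is no gap in programs made of this single constraint, a linear objective and linear equations satisfied by $x$.

\begin{theorem}\label{nonlinear} If $(P_c)$ has a feasible point $x\in\reg f$ at which each constraint is regular, then $v(P_c)=v(D_c)$.
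\end{theorem}

\begin{proof} Let $C_j=\{z:g_j(z)\le0\}$. For $W=\{0\}$, \eqref{one} gives $\sigma_{C_j}=\inf_{\lambda\ge0}(\lambda g_j)^*$. With this identity, \eqref{one} says that $x\in\reg\delta_{C_j}$. By Proposition \ref{calculus}(ii),
\begin{align*}
v(P_c)&=\sup_{y_0+\dots+y_r=0}\Big\{-f^*(y_0)-\sum_{j=1}^r\sigma_{C_j}(y_j)\Big\}\\
&=\sup_{\lambda\in\R^r_+}\ \sup_{y_0+\dots+y_r=0}\Big\{-f^*(y_0)-\sum_{j=1}^r(\lambda_jg_j)^*(y_j)\Big\}\le v(D_c),
\end{align*}
the last step being the Young--Fenchel inequality. The opposite inequality is weak duality.
\end{proof}

Let $\mathcal E$ be the class of proper convex functions whose epigraph is a gap-free set. Recall that a finite convex function is \textit{faithfully convex} if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Convex analytic functions on $\R^n$ have this property.

\begin{corollary}\label{class} (i) If $f,g_1,\dots,g_r\in\mathcal E$ and $v(P_c)<+\infty$, then $v(P_c)=v(D_c)$.

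(ii) If $g\notin\mathcal E$ is proper and convex, then some feasible program in the variables $(z,t)$, with linear objective, affine equations and the constraint $g(z)-t\le0$, has a duality gap.

(iii) The class $\mathcal E$ contains all proper, convex and lower semicontinuous functions on $\R$ and all finite faithfully convex functions. Provided that the result is proper, it is closed under finite sums, finite maxima, affine substitutions and compositions $\varphi\circ g$, where $\varphi$ is a nondecreasing proper convex lower semicontinuous function on $\R$ and $\varphi(+\infty)=+\infty$.
\end{corollary}

\begin{proof} (i) Let $g\in\mathcal E$. The value $\sigma_{\epi g}(x^*,-\lambda)$ equals $(\lambda g)^*(x^*)$ for $\lambda\ge0$ and $+\infty$ for $\lambda<0$. Equality in \eqref{def} for $\delta_{\epi g}$, with the point $(x,g(x))$, the subspace $W\times\{0\}$ and the functional $(x^*,-1)$, shows that $g$ is gap-free. If $g(x)\le 0$, the choice $(x,0)$, $W\times\R$ and $(x^*,0)$ gives \eqref{one}. So Theorem \ref{nonlinear} applies.

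(ii) A strict instance of \eqref{def} for $\delta_{\epi g}$ is such a program, with a gap when only the equations are dualized. Dualizing also $g(z)-t\le0$ cannot increase the dual value.

(iii) Scalar functions are covered by Example \ref{ex-sets}(b). Finite faithfully convex functions are covered by Example \ref{ex-sets}(a), since the boundary of the epigraph is the graph. Maxima and affine substitutions correspond to intersections and affine preimages of epigraphs. The epigraphs of $g_1+g_2$ and $\varphi\circ g$ are linear images of
$$\{(z,s,t):(z,s)\in\epi g_1,\ (z,t)\in\epi g_2\},\qquad\{(z,s,t):(z,s)\in\epi g,\ (s,t)\in\epi\varphi\},$$
respectively. It remains to use Proposition \ref{calculus}(iii).
\end{proof}

\begin{remark}\rm Corollary \ref{class} contains the zero duality gap theorems for separable programs \cite{tseng} and for finite faithfully convex programs \cite{rock-ord}. It also covers programs in which these two kinds of functions are mixed and nested to any depth by the operations in (iii).
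\end{remark}

\section{Zero duality gap for infinitely many blocks}

Let $I$ be any set and let $S$ be a closed subspace of $\R^I$ with the product topology. Thus $S$ is the solution set of a system of homogeneous linear equations, each in finitely many variables, and the elements of $S^\bot$ have finite support. For $J\subseteq I$ we write $x_J$ for the restriction of $x$ to $J$ and $S_J=\{x_J:x\in S\}$.

Let $J_0\subseteq I$ be finite and let $f_0:\R^{J_0}\to\B$ be proper and convex. By \eqref{product}, $f_0$ may stand for any finite collection of finite dimensional blocks. For $i\in I\setminus J_0$ let $f_i:\R\to[0,+\infty]$ be proper, convex and lower semicontinuous. We consider
$$(P_\infty)\quad\inf_{x\in S}\Big\{f_0(x_{J_0})+\sum_{i\notin J_0}f_i(x_i)\Big\},\qquad (D_\infty)\quad\sup_{y\in S^\bot}\Big\{-f_0^*(y_{J_0})-\sum_{i\notin J_0}f_i^*(y_i)\Big\}.$$
We call these data \textit{admissible} if some $\bar x\in S$ of finite cost satisfies $\bar x_{J_0}\in\reg f_0$, and $v(D_\infty)>-\infty$. For gap-free $f_0$ this only asks that both problems be feasible. The dual sum is well defined, since all but finitely many of its terms are $-f_i^*(0)=\inf f_i\in[0,f_i(\bar x_i)]$. Weak duality follows from the Young--Fenchel inequality.

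Infinite monotropic programs were studied by Ghate \cite{ghate} and by Luc and Volle \cite{luc-volle}. The latter authors characterize strong duality for a given problem and use truncations and finitely supported multipliers, as we shall. We look for a condition on $S$ alone which serves all admissible data. Some condition is needed even for linear programs \cite{duf-kar}. A related result on sign constraints is the Farkas lemma for finitary binary oriented matroids of Bowler and Jo\'o \cite[Lemma 5.2]{bowler-joo}.

An \textit{elementary vector} of a subspace is a nonzero element of minimal support. It is determined by its support up to a scalar factor. We use Rockafellar's conformal decomposition theorem \cite{rock-elem}: every vector $u$ of a subspace of $\R^n$ is a finite sum of elementary vectors $e$ of that subspace such that $e_iu_i>0$ whenever $e_i\ne0$. We say that $S$ is \textit{of finite type} if, for all $i,j\in I$, the set
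$$\{y_j/y_i:\ y\mbox{ is an elementary vector of }S^\bot,\ y_i\ne0\}$$
is finite. The use of these ratios together with conformal decompositions is borrowed from proximity theory in linear programming (see \cite{env}).

For disjoint finite sets $J,K\subseteq I$ put $S(J,K)=\{x_J:x\in S,\ x_K=0\}$. The orthogonal space of $S_{J\cup K}$ consists of the elements of $S^\bot$ supported in $J\cup K$. Hence, by finite dimensional linear algebra,
\begin{equation}\label{minor}
S(J,K)^\bot=\{y_J:y\in S^\bot,\ \supp y\subseteq J\cup K\}.
\end{equation}

\begin{lemma}\label{lem-type} The subspace $S$ is of finite type if and only if, for each finite $J$, only finitely many subspaces $S(J,K)$ occur as $K$ varies. In that case, for each finite $J$, the vectors $e_J$, where $e$ is an elementary vector of $S_L$ for some finite $L\supseteq J$, lie on finitely many lines through $0$.
\end{lemma}

\begin{proof} If $S$ is of finite type, the restrictions to $J$ of the elementary vectors of $S^\bot$ lie on finitely many lines. Each space \eqref{minor} is spanned by some of these lines, so there are finitely many such spaces. Conversely, if $y\in S^\bot$ is elementary and $J=\{i,j\}\subseteq\supp y$, then $S(J,\supp y\setminus J)^\bot=\R y_J$, and this line determines $y_j/y_i$.

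Finally, let $e$ be elementary in $S_L$ and $K=\{i\in L\setminus J:e_i=0\}$. Then
$$\R e_J=\{u\in S(J,K):u_i=0\ \ \forall i\in J\setminus\supp e\},$$
which leaves finitely many possibilities.
\end{proof}

\begin{theorem}\label{infinite} If $S$ is of finite type, then $v(P_\infty)=v(D_\infty)$ for all admissible data.
\end{theorem}

\begin{proof} Take $\bar y\in S^\bot$ with finite dual objective. Replace $f_0$ by $f_0-\ip{\bar y_{J_0}}{\cdot}+f_0^*(\bar y_{J_0})$, and treat the finitely many scalar blocks with $\bar y_i\ne0$ in the same way. This changes both optimal values by the same constant and makes all blocks nonnegative. After a translation by $\bar x$ we also have $0\in\reg f_0$ and $\sum_{i\notin J_0}f_i(0)<\infty$. Note that $v(D_\infty)$ is finite.

Fix $\varepsilon>0$ and a finite set $J\supseteq J_0$ with $\sum_{i\notin J}f_i(0)<\varepsilon$. Define $G$ on $\R^J$ by
$$G(u)=f_0(u_{J_0})+\sum_{i\in J\setminus J_0}f_i(u_i).$$
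By \eqref{product} and Example \ref{ex-basic}, $0\in\reg G$.

\textit{Truncation.} Let $L\supseteq J$ be finite. Theorem \ref{main} applies to $S_L$ with the blocks $f_0$ and $f_i$, $i\in L\setminus J_0$. The dual value of this problem is at most $v(D_\infty)$, because $-f_i^*(0)\ge0$ for $i\notin L$. So there is $x^L\in S_L$ with
$$G(x^L_J)+\sum_{i\in L\setminus J}f_i(x_i^L)\le v(D_\infty)+\varepsilon.$$
All limits below are taken along an ultrafilter on the family of these sets $L$ which contains $\{L:L\supseteq L_0\}$ for every finite $L_0$. Put $\gamma=\lim G(x_J^L)$ and $\gamma_i=\lim f_i(x_i^L)$ for $i\notin J$. Since all terms are nonnegative,
\begin{equation}\label{fatou}
\gamma+\sum_{i\notin J}\gamma_i\le v(D_\infty)+\varepsilon.
\end{equation}
The coordinates of $x^L$ may be unbounded in $L$. We shall shrink these vectors to ones that converge.

\textit{Decomposition.} By Lemma \ref{lem-type} there are distinct unit vectors $p_1,\dots,p_r\in\R^J$ such that, for each elementary vector $e$ of any $S_L$, either $e_J=0$ or $e_J=\alpha p_s$ for some $s$ and some $\alpha>0$. The same lemma, applied to $J\cup\{i\}$, gives constants $\kappa_i$, independent of $L$ and $e$, such that $|e_i|\le\kappa_i\alpha$ for $i\in L$ in the second case.

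Take a conformal decomposition of $x^L$ in $S_L$, and let $u^{L,s}$ be the sum of the terms whose restriction to $J$ is a positive multiple of $p_s$. There are numbers $\lambda_s^L\ge0$ with
$$u^{L,s}_J=\lambda^L_sp_s,\qquad |u_i^{L,s}|\le\kappa_i\lambda_s^L,\qquad x_J^L=\sum_{s=1}^r\lambda_s^Lp_s.$$
Put $\lambda_s=\lim\lambda_s^L\in[0,+\infty]$ and
$$Z=\Big\{\sum_{s=1}^r\mu_sp_s:\ \mu\in\R^r,\ 0\le\mu_s\le\lambda_s\ \ \forall s\Big\}.$$
This polyhedron contains $0$, and $\lim\dist(x_J^L,Z)=0$. For every $y\in\R^J$ the Young--Fenchel inequality gives
$$-G^*(y)-\sigma_Z(-y)\le G(x_J^L)+\|y\|\dist(x_J^L,Z),$$
so the left side is at most $\gamma$. As $0\in\reg G\cap\reg\delta_Z$, Proposition \ref{calculus}(ii) yields $\inf_ZG\le\gamma$. Choose real numbers $\mu_s\in[0,\lambda_s]$ with $G(\sum_s\mu_sp_s)\le\gamma+\varepsilon$.

\textit{Passage to the limit.} Choose $\theta_s^L\in[0,1]$ with $\theta_s^L\lambda_s^L=\min\{\mu_s,\lambda_s^L\}$ and set
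$$w^L=\sum_{s=1}^r\theta_s^Lu^{L,s}\in S_L.$$
Then $|w_i^L|\le\kappa_i\sum_s\mu_s$, so $w_i=\lim w_i^L$ is finite for each $i\in I$, and $w_J=\sum_s\mu_sp_s$. For each finite $L_0$ we have $w_{L_0}\in S_{L_0}$, this space being closed. Since $S$ is closed, it follows that $w\in S$.

By conformality, $w_i^L$ lies between $0$ and $x_i^L$. Convexity and nonnegativity give $f_i(w_i^L)\le f_i(0)+f_i(x_i^L)$ for $i\in L\setminus J$. Lower semicontinuity then gives $f_i(w_i)\le f_i(0)+\gamma_i$ for all $i\notin J$. By \eqref{fatou},
$$v(P_\infty)\le G(w_J)+\sum_{i\notin J}f_i(w_i)\le\gamma+2\varepsilon+\sum_{i\notin J}\gamma_i\le v(D_\infty)+3\varepsilon.$$
As $\varepsilon>0$ was arbitrary, weak duality completes the proof.
\end{proof}

The hypothesis of Theorem \ref{infinite} becomes necessary when the same constraints may be repeated in several scenarios. For a finite set $J_0\subseteq I$ and a nonempty set $\Omega$ define the closed subspace
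$$S^{J_0,\Omega}=\big\{(u,(x^\omega)_{\omega\in\Omega})\in\R^{J_0}\times(\R^{I\setminus J_0})^\Omega:\ (u,x^\omega)\in S\ \ \forall\omega\in\Omega\big\}.$$
A \textit{two-stage problem over $S$} is a problem $(P_\infty)$ on such a subspace, with $f_0$ acting on $u$. The scalar blocks may depend on $\omega$. A single scenario gives back the problems on $S$.

\begin{theorem}\label{twostage} A closed subspace $S\subseteq\R^I$ is of finite type if and only if every two-stage problem over $S$ with admissible data has zero duality gap.
\end{theorem}

\begin{proof} Let $S$ be of finite type and $T=S^{J_0,\Omega}$. By Theorem \ref{infinite} it suffices to verify the criterion of Lemma \ref{lem-type} for $T$. If $J'\subseteq J$, then $T(J',K)$ is obtained from $T(J,K\setminus J)$ by requiring the coordinates in $K\cap J$ to vanish and projecting. So we need only consider $J=J_0\cup(\Omega_0\times L)$, with $\Omega_0\subseteq\Omega$ and $L\subseteq I\setminus J_0$ finite. Writing $K_\omega=\{i:(\omega,i)\in K\}$, the space $T(J,K)$ consists of all $(u,(v^\omega)_{\omega\in\Omega_0})$ such that
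$$(u,v^\omega)\in S(J_0\cup L,K_\omega)\ \ \forall\omega\in\Omega_0,\qquad u\in\bigcap_{\omega\notin\Omega_0}S(J_0,K_\omega).$$
By Lemma \ref{lem-type} for $S$, only finitely many spaces arise in this way.

Suppose now that $S$ is not of finite type. We embed a semi-infinite program of the classical kind \cite{duf-kar}. There are a pair $J_0=\{i,j\}$ and elementary vectors $y^k\in S^\bot$, $k\ge1$, whose supports contain $J_0$ and whose restrictions to $J_0$ are pairwise nonparallel. A nonzero element of $S^\bot$ supported in $J_0$ would be proportional to every $y^k$, so there is none. Hence $S_{J_0}=\R^2$, and we can choose $l_k\in\supp y^k\setminus J_0$. After passing to a subsequence along which the lines $\R y^k_{J_0}$ converge from one side, and rescaling, we have
$$y^k_{J_0}=a+\varepsilon_kb,\qquad \varepsilon_k>0,\quad\varepsilon_k\downarrow0,$$
for some basis $a,b$ of $\R^2$.

Take $\Omega=\{1,2,\dots\}$ and $f_0(u)=\max\{0,1+\ip{a}{u}\}$. In scenario $k$ put the indicator function of $\{t:y^k_{l_k}t\le0\}$ on the coordinate $l_k$. Put $\delta_{\{0\}}$ on the other coordinates in $\supp y^k\setminus J_0$, and the zero function elsewhere. Since $y^k$ is elementary, $S_{\supp y^k}$ is the hyperplane orthogonal to $y^k$. Therefore $u$ can be completed in scenario $k$ at finite cost, and then at cost zero, exactly when $\ip{a+\varepsilon_kb}{u}\ge0$. These inequalities together imply $\ip{a}{u}\ge0$, and $u=0$ satisfies them. So $v(P_\infty)=1$.

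A dual vector involves only $J_0$ and the first $n$ scenarios, for some $n\geq 1$. Define $u$ by $\ip{a}{u}=-1$ and $\ip{b}{u}=1/\varepsilon_n$. Then $f_0(u)=0$ and $u$ can be completed at cost zero in the first $n$ scenarios. It can be completed to a vector of $S$ in the others, because $S_{J_0}=\R^2$. Every block has infimum zero, so the Young--Fenchel inequality shows that the dual objective is at most $0$. The zero dual vector attains $0$. Thus the data are admissible and $v(D_\infty)=0<v(P_\infty)$.
\end{proof}

\begin{remark}\rm (i) Let $S$ be the kernel of an infinite matrix with finitely many nonzero entries in each row, whose subdeterminants take finitely many values. An elementary vector of $S^\bot$ is elementary in the span of finitely many rows. By Cramer's rule it is proportional to a vector of signed subdeterminants, so $S$ is of finite type. This includes totally unimodular matrices, and hence flows in any locally finite network, supplies being absorbed by a translation.

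(ii) The tensions of an arbitrary directed graph also form a subspace of finite type, since the elementary vectors of its orthogonal space are the multiples of signed cycles. For these flow and tension problems Theorem \ref{infinite} needs no bounds on the variables and no growth conditions on the costs.

(iii) Dual feasibility cannot be omitted from Theorem \ref{infinite}. Let $S$ be the space of constant sequences $(x_i)_{i\ge0}$, and take $f_0(t)=-t$ and $f_i(t)=2^{-i}|t|$ for $i\ge1$. Then $S$ is of finite type, $v(P_\infty)=0$ and $v(D_\infty)=-\infty$.

(iv) The necessity in Theorem \ref{twostage} uses countably many scenarios. For problems on the single subspace $S$ we claim only that finite type is sufficient.
\end{remark}

\end{document}
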